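\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,theorem}
\usepackage[round]{natbib}
\usepackage{hyperref}

\numberwithin{equation}{section}
\newtheorem{prop}{Proposition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\cov}{\mathrm{cov}}
\newcommand{\var}{\mathrm{var}}
\newcommand{\sgn}{\mathrm{sgn}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\He}{\mathrm{He}}
\newcommand{\Law}{\mathrm{Law}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\one}{\mathbf{1}}

\title{On the mixing and finite-past prediction of functions of a long memory Gaussian process}
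\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A stationary Gaussian process $\{X_t\}$ with autocovariances asymptotic to $ck^{2d-1}$, $0<d<1/2$, is never strongly mixing. We show that $\{|X_t|\}$ can nevertheless be absolutely regular, with finite mutual information between past and future. This holds for the ARFIMA$(0,d,0)$ process whenever $d<1/6$. It also holds for every $d<1/4$ if the autocorrelations are sufficiently small and convex up to a lower order term, and then the mixing coefficients have exact order $n^{4d-1}$. Conversely, a nonconstant function $G(X_t)$ is not strongly mixing if $G$ is not even or if $d>1/4$. Hence, for a Gaussian ARFIMA$(p,d,q)$ process with $d\neq1/4$ that is sampled sparsely enough, $G(X_t)$ is strongly mixing if and only if $G$ is even and $d<1/4$. In the mixing cases, for bounded $G$ and filter coefficients with a finite moment of order $1/2$, the finite section of the optimal nonlinear causal filter has root mean squared error $o(n^{-1/2})$. The proofs rest on two inequalities that limit how well a change in the mean of a Gaussian vector can be detected once its signs are erased.
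\end{abstract}

\section{Introduction}\label{sec:intro}

Let $\{X_t\}_{t\in\Z}$ be a centered stationary Gaussian process with long memory, in the sense that $\gamma(k)=\cov(X_k,X_0)\sim ck^{2d-1}$ for some $c>0$ and $d\in(0,1/2)$. Suppose that we record only
\begin{equation}\label{eq:Y}
Y_t=G(X_t),\quad t\in\Z,
\end{equation}
for a Borel function $G:\R\to\R$. Common choices are the sign of $X_t$, the volatility proxies $|X_t|$ and $X_t^2$, and the exceedance indicator $\one\{|X_t|>u\}$.

Given filter coefficients $\{h_k\}$, consider the target $T_n=\sum_{k\in\Z}h_kY_{n-k}$. Its optimal causal estimate is $\Ex[T_n\mid Y_{\le n}]$, and the finite section of this estimate is $\Ex[T_n\mid Y_{[1,n]}]$. The price of having only a finite past is
\begin{equation}\label{eq:sigma}
\sigma_n:=\big\|\Ex[T_n\mid Y_{\le n}]-\Ex[T_n\mid Y_{[1,n]}]\big\|_2 .
\end{equation}
When $G(x)=x$, both estimates are linear and $\sigma_n$ is the error studied by \cite{Yang23}. For other $G$ they are in general nonlinear. For bounded $G$, the errors for all targets are controlled by the conditional mutual information
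\begin{equation}\label{eq:Delta}
\Delta_n:=I(Y_{n+1};Y_{\le0}\mid Y_{[1,n]}),\quad n\ge0,
\end{equation}
which is the excess logarithmic loss of the best forecast from $n$ observations. By the chain rule,
\begin{equation}\label{eq:sumDelta}
\sum_{n=0}^\infty\Delta_n=I(Y_{\le0};Y_{\ge1}).
\end{equation}
If $\{X_t\}$ is an ARFIMA process and is observed directly, then $\Delta_n\sim d^2/(2n)$ by \cite{Inoue02}, so the sum diverges. In fact $\{X_t\}$ is not even strongly mixing. This raises the question:
\begin{equation*}
\textit{Can a nonconstant function of a long memory Gaussian process forget its past?}
\end{equation*}
We show that it can, and that the answer depends on a symmetry of $G$ and on the size of $d$.

\subsection{Literature review and contributions}

The linear theory of finite sections goes back to \cite{Baxter62}. Under long memory it was developed by \cite{Inoue02}, \cite{IK06}, \cite{Yang23} and \cite{IY23}. The information quantities in (\ref{eq:Delta}) and (\ref{eq:sumDelta}) are studied for Gaussian long memory processes in \cite{FR21}. Nonlinear prediction from a finite past was considered for moving averages by \cite{SSW80} and \cite{BH05}. None of these works treats the process (\ref{eq:Y}).

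\vspace{0.5em}
\noindent\textbf{Failure of mixing:}
The mixing properties of a Gaussian process are determined by its spectral density (\cite{HS67}, \cite{IR78}), and they pass to every function of the process. Under long memory this route is closed. \cite{Ros61} showed that $\{X_t^2\}$ is not strongly mixing when $d>1/4$, and the noncentral limit theorems of \cite{Taqqu75} and \cite{DM79} grew out of his example. \cite{BT16} showed that $\{Y_t\}$ can fail to be strongly mixing even when its autocovariances are summable, because a further transformation may lower its Hermite rank.

In Theorem \ref{thm:neg} we take their rank-lowering idea to its limit: mixing fails for every $G$ that is not even, and for every nonconstant $G$ when $d>1/4$.

\vspace{0.5em}
\noindent\textbf{Mixing under long memory:}
This leaves even $G$ and $d<1/4$. Here every square integrable function of finitely many $Y_t$ obeys the central limit theorem of \cite{BM83} or its finite-window version, so the arguments above give no obstruction. They do not give mixing either, since mixing concerns all functions of the infinite past and future. To our knowledge, no nonconstant function of a long memory Gaussian process was known to be strongly mixing.

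Our main results show that $\{|X_t|\}$ is absolutely regular, and that (\ref{eq:sumDelta}) is finite, in two settings. Theorem \ref{thm:P} covers $d<1/6$ for a class of processes with nonnegative partial correlations, which contains ARFIMA$(0,d,0)$. It needs no smallness condition. Theorem \ref{thm:W} covers the whole range $d<1/4$ when the autocorrelations are small and nearly convex, and gives the exact order of the mixing coefficients. Together with Theorem \ref{thm:neg}, this classifies the mixing functions $G$ in the cases listed in Corollary \ref{coro:class}. The consequences for finite sections are in Theorem \ref{thm:filter}. Even functions with $1/6\le d<1/4$ and strong correlations, or with $d=1/4$, are not covered (see Remark \ref{rmk:open}).

\vspace{0.5em}
\noindent\textbf{Two inequalities for a hidden shift:}
Conditioning on $X_{\le0}$ shifts $X_t$ by the $t$-step ahead predictor $m_t$, which has size $t^{d-1/2}$. A single magnitude $|X_t|$ responds only to $m_t^2$. For independent observations, the shift would therefore be undetectable when $\sum_tm_t^4<\infty$ (compare \cite{KS89}), that is, when $d<1/4$. The difficulty is that the magnitudes jointly carry information about the signs, and the correlations responsible for this are not summable.

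We control the effect by a cubic inequality (Theorem \ref{thm:cubic}) and a quartic inequality (Theorem \ref{thm:quartic}). The first uses the cluster coupling of \cite{ES88} in the form known for the Gaussian free field (\cite{Lupu16}). Exploring a sign cluster to measure the variance it removes is an idea from that literature, see \cite{DW20}, and the value $1/6$ is the analogue of the critical dimension six discussed by \cite{Werner21}. The second uses the information percolation method of \cite{AB20} and \cite{PW20}.

\subsection{Organization}
Section \ref{sec:prelim} fixes notation and lists the standard facts that we use. Section \ref{sec:main} contains the main results. The two inequalities are stated and proved in Section \ref{sec:ineq} and are applied in Section \ref{sec:proofs}. Section \ref{sec:multi} treats vector-valued processes. Three auxiliary lemmas are proved in Appendix \ref{app}.

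\section{Preliminaries}\label{sec:prelim}

We write $X_A=(X_t:t\in A)$ and take absolute values of vectors entrywise. The symbol $\langle\cdot,\cdot\rangle$ denotes the Euclidean inner product, and $x_\pm=\max(\pm x,0)$. The words ``even'' and ``constant'' are meant up to Lebesgue null sets. Constants $C$ may change from line to line and depend only on the law of $\{X_t\}$. The spectral density is normalized by $\gamma(k)=(2\pi)^{-1}\int_{-\pi}^{\pi}e^{-ik\omega}f(\omega)\,d\omega$, and $\He_j$ is the $j$-th monic Hermite polynomial.

For a stationary process $\{Y_t\}$ and $n\in\N$, let
\begin{align*}
\alpha_Y(n)&=\sup\big\{|\Pb(E\cap F)-\Pb(E)\Pb(F)|:E\in\sigma(Y_{\le0}),\ F\in\sigma(Y_{\ge n})\big\},\\
\beta_Y(n)&=\tfrac12\big\|\Law(Y_{\le0},Y_{\ge n})-\Law(Y_{\le0})\otimes\Law(Y_{\ge n})\big\|_1,\\
I_Y(n)&=I(Y_{\le0};Y_{\ge n}),
\end{align*}
where $\|\cdot\|_1$ is the total variation norm. The process is \textit{strongly mixing} if $\alpha_Y(n)\to0$ and \textit{absolutely regular} if $\beta_Y(n)\to0$. We refer to \cite{Bradley05} for background. We have $2\alpha_Y\le\beta_Y\le(I_Y/2)^{1/2}$. Both $\beta_Y(n)$ and mutual information are increasing limits of their values on finite windows. If $U$ and $V$ are complex-valued, bounded by one, and measurable with respect to $Y_{\le0}$ and $Y_{\ge n}$, respectively, then
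\begin{equation}\label{eq:cov}
|\Ex UV-\Ex U\,\Ex V|\le16\,\alpha_Y(n).
\end{equation}

Let $D(\cdot\|\cdot)$ denote relative entropy. It decreases under a common Markov kernel, is lower semicontinuous under weak convergence, and satisfies Pinsker's inequality $\|Q-Q'\|_1^2\le2D(Q\|Q')$. Also, $I(U;V)\le\Ex D(\Law(V\mid U)\|Q)$ for every fixed law $Q$. We use three facts about Gaussian measures.

First, let $S$ be a bounded random vector and $Z$ an independent standard Gaussian vector. The identity of \cite{GSV05} gives
\begin{equation}\label{eq:immse}
D\big(\Law(S+Z)\,\|\,\Law(Z)\big)=\frac12\int_0^1\sum_t\Ex\Big(\Ex\big[S_t\mid\sqrt\lambda S+Z\big]\Big)^2d\lambda.
\end{equation}

Second, let $\theta$ be a standard Gaussian vector and let $V$ have a smooth positive conditional density $p(y\mid\theta)$. Applying the logarithmic Sobolev inequality of \cite{Gross75} to $p(y\mid\cdot)$ and integrating over $y$ gives the known bound
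\begin{equation}\label{eq:lsi}
I(\theta;V)\le\frac12\sum_i\Ex\big(\partial_{\theta_i}\log p(V\mid\theta)\big)^2 .
\end{equation}

Third, let $F$ be measurable and of polynomial growth, and let $\xi\sim N(a,\Sigma)$ with $\Sigma$ nonsingular. Then $\Ex F(\xi)$ is smooth in $(a,\Sigma)$. Differentiating the Gaussian density, with $\Sigma_{ij}=\Sigma_{ji}$ treated as one variable, gives
\begin{equation}\label{eq:price}
\partial_{\Sigma_{ij}}\Ex F(\xi)=\partial_{a_i}\partial_{a_j}\Ex F(\xi),\quad i\ne j.
\end{equation}

\section{Main results}\label{sec:main}

The first assumption is in force in all four theorems of this section.

\begin{assumption}[Long memory]\label{assum:LM}
$\{X_t\}$ is a centered stationary Gaussian process and, for some $c>0$ and $d\in(0,1/2)$,
\begin{equation}\tag{LM$_d$}
\gamma(k)\sim ck^{2d-1}\quad\text{as}~~k\to\infty.
\end{equation}
\end{assumption}

The mixing results need one of the next two conditions.

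\begin{assumption}[Nonnegative partial correlations]\label{assum:P}
$\{X_t\}$ has a spectral density $f$ and, for some $\sigma^2>0$,
\begin{equation}\tag{P$_d$}
\frac{\sigma^2}{f(\omega)}=1-\sum_{k\ne0}p_ke^{ik\omega},\qquad0\le p_k=p_{-k}\le C|k|^{-1-2d}.
\end{equation}
\end{assumption}

\begin{assumption}[Weak correlations]\label{assum:W}
We have $d<1/4$ and $\gamma(k)/\gamma(0)=u(k)+r(k)$ for $k\in\N$, where $\{u(k)\}_{k\ge1}$ is convex and
\begin{equation}\tag{W$_d$}
0\le u(k)\le\delta k^{2d-1},\qquad|r(k)|\le\delta k^{2d-2},\qquad
\delta\le\delta_0(d):=10^{-3}\big(1-2^{-(1-4d)/3}\big)^{3/2}.
\end{equation}
\end{assumption}

\begin{remark}\label{rmk:cond}
\begin{itemize}
\item[(i)] The $p_k$ are the coefficients of the best interpolator of $X_0$ from $\{X_k\}_{k\ne0}$. The ARFIMA$(0,d,0)$ process satisfies (LM$_d$) and (P$_d$). Indeed, $1/f$ is proportional to $|1-e^{i\omega}|^{2d}$, so $p_k$ is a positive multiple of $\Gamma(k-d)/\Gamma(k+1+d)$ for $k\ge1$ (\cite{Hosking81}).

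\item[(ii)] Suppose that
\begin{equation}\label{eq:expansion}
\gamma(k)=ck^{2d-1}+O(k^{2d-2}),\quad c>0.
\end{equation}
This holds for fractional Gaussian noise with Hurst index $d+1/2$ and for every invertible ARFIMA$(p,d,q)$ process. If $d<1/4$, then $\{X_{Mt}\}_{t\in\Z}$ satisfies (W$_d$) for all large $M$, because sampling multiplies the admissible $\delta$ by $M^{2d-1}$. So does $\{X_t+\tau\eta_t\}$ for all large $\tau$, where $\{\eta_t\}$ is an independent standard Gaussian white noise.

\item[(iii)] The constant $\delta_0(d)$ is very small, and we have not tried to optimize it.
\end{itemize}
\end{remark}

We begin with the two positive results. Their upper bounds pass to $Y_t=G(X_t)$ for every even $G$, since $Y_t$ is then a function of $|X_t|$.

\begin{theorem}[Mixing under nonnegative partial correlations]\label{thm:P}
Suppose (LM$_d$) and (P$_d$) hold with $d<1/6$. Then, for all $n\in\N$,
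\begin{equation}\label{eq:thmP}
I\big(X_{\le0};|X_{\ge n}|\big)\le Cn^{-(1-6d)/2}.
\end{equation}
In particular, $I_{|X|}(1)<\infty$ and $\beta_{|X|}(n)\le Cn^{-(1-6d)/4}$.
\end{theorem}

\begin{theorem}[Mixing under weak correlations]\label{thm:W}
Suppose (LM$_d$) and (W$_d$) hold, so that $d<1/4$. Then, for all $n\in\N$,
\begin{equation}\label{eq:thmW1}
I\big(X_{\le0};|X_{\ge n}|\big)\le Cn^{-(1-4d)}
\end{equation}
and
\begin{equation}\label{eq:thmW2}
C^{-1}n^{-(1-4d)}\le\alpha_{|X|}(n)\le\beta_{|X|}(n)\le Cn^{-(1-4d)}.
\end{equation}
\end{theorem}

In (\ref{eq:thmP}) and (\ref{eq:thmW1}) the past is observed with its signs. The converse needs neither (P$_d$) nor (W$_d$).

\begin{theorem}[Failure of mixing]\label{thm:neg}
Suppose (LM$_d$) holds and $G$ is nonconstant. If $G$ is not even, or if $d>1/4$, then $\{Y_t\}$ is not strongly mixing and $I_Y(1)=\infty$.
\end{theorem}

The three theorems and Remark \ref{rmk:cond} give the following classification.

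\begin{corollary}\label{coro:class}
Suppose that $\{X_t\}$ is one of the following:
\begin{itemize}
\item[(i)] a Gaussian ARFIMA$(0,d,0)$ process with $d\in(0,1/6)\cup(1/4,1/2)$;
\item[(ii)] a process obtained from a centered stationary Gaussian process satisfying (\ref{eq:expansion}), with $d\in(0,1/2)\setminus\{1/4\}$, by sampling at a large enough step or by adding independent Gaussian white noise of large enough variance. The thresholds do not depend on $G$.
\end{itemize}
Then, for every nonconstant $G$, the following are equivalent: $\{Y_t\}$ is strongly mixing; $\{Y_t\}$ is absolutely regular; $I_Y(1)<\infty$; $G$ is even and $d<1/4$.
\end{corollary}

We now return to finite sections.

\begin{theorem}[Finite sections of the optimal causal filter]\label{thm:filter}
Suppose the assumptions of Theorem \ref{thm:P} or of Theorem \ref{thm:W} hold and $G$ is even. Then $\sum_n\Delta_n<\infty$ and $\Delta_n=o(n^{-1})$. If, in addition, $G$ is bounded and $\sum_k(1+|k|)^{1/2}|h_k|<\infty$, then
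\begin{equation}\label{eq:filter}
\sum_{n=1}^\infty\sigma_n^2<\infty\quad\text{and}\quad\sigma_n=o(n^{-1/2})\quad\text{as}~~n\to\infty.
\end{equation}
In the cases covered by Theorem \ref{thm:neg}, $\sum_n\Delta_n=\infty$.
\end{theorem}

For comparison, one-step prediction of an ARFIMA process itself has $\sigma_n$ of exact order $n^{-1/2}$ (\cite{Inoue02}), so both assertions in (\ref{eq:filter}) fail there.

\begin{remark}[Open cases]\label{rmk:open}
We do not know whether the magnitude of ARFIMA$(0,d,0)$ is strongly mixing for $1/6\le d\le1/4$. In particular, we do not claim that the smallness condition in (W$_d$) can be removed. The exact order of $\Delta_n$ in Theorem \ref{thm:filter} is also open.
\end{remark}

\section{Two inequalities for a hidden shift}\label{sec:ineq}

\subsection{The cubic and quartic inequalities}

Throughout this section $\Lambda$ is a finite set, and no stationarity is assumed. The constants do not depend on $\Lambda$.

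Let $(p_{st})_{s,t\in\Lambda}$ be a symmetric matrix with nonnegative entries and zero diagonal, and suppose that $L=\Id-(p_{st})$ is positive definite. By the Perron--Frobenius theorem, $(p_{st})$ has spectral radius less than one. Hence $\langle v,Lv\rangle\le2\langle v,v\rangle$. The Neumann series shows that $L^{-1}$ has nonnegative entries and diagonal entries at least one, and that removing a site from $\Lambda$ can only decrease its entries.

For $m\in\R^\Lambda$, let $\xi\sim N(m,L^{-1})$. The Fisher information carried by $|\xi|$ about $m$ in the direction $v\in\R^\Lambda$ is
\begin{equation*}
\mathcal J_m(v)=\var\big(\Ex\big[\langle Lv,\xi\rangle\,\big|\,|\xi|\big]\big).
\end{equation*}

\begin{theorem}[Cubic inequality]\label{thm:cubic}
Let $\bar m=L^{-1}|Lm|$. For all $m,v\in\R^\Lambda$,
\begin{equation}\label{eq:cubic}
\mathcal J_m(v)\le3\sum_{t\in\Lambda}v_t^2\,\bar m_t .
\end{equation}
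\end{theorem}

The second inequality has no sign condition on the correlations. Let $\{\zeta_i\}$ be a countable family of independent random vectors in $\R^\Lambda$ whose sum converges almost surely. Suppose that $\zeta_i$ has the same law as $-\zeta_i$ and vanishes outside a set $U_i\subset\Lambda$. Let $\eta\sim N(0,\tau^2\Id)$ be independent of $\{\zeta_i\}$, and put
\begin{equation*}
Q_m=\Law\Big(\Big|m+\eta+\sum_i\zeta_i\Big|\Big),\quad m\in\R^\Lambda.
\end{equation*}

\begin{theorem}[Quartic inequality]\label{thm:quartic}
Suppose there are positive numbers $\pi_*$ and $\pi_i$ such that, for every $t\in\Lambda$,
\begin{equation}\label{eq:budget}
\pi_*+\sum_{i:\,t\in U_i}\pi_i\le\tau^2\quad\text{and}\quad
\sum_{s\in\Lambda}\Theta_{st}\le\frac12,\qquad\text{where}\quad
\Theta_{st}=\sum_i\frac{\Ex[\zeta_i(s)^2\zeta_i(t)^2]}{\pi_i^2}.
\end{equation}
Then, for all $m\in\R^\Lambda$,
\begin{equation}\label{eq:quartic}
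D(Q_m\|Q_0)\le\frac1{2\pi_*^2}\sum_{t\in\Lambda}m_t^4 .
\end{equation}
\end{theorem}

\subsection{Proof of Theorem \ref{thm:cubic}}

Put $b=Lm$ and $g=Lv$. The density of $\xi$ is proportional to
\begin{equation*}
\exp\Big(-\frac12\sum_t\xi_t^2+\sum_{\{s,t\}}p_{st}\xi_s\xi_t+\sum_tb_t\xi_t\Big).
\end{equation*}

\noindent\textit{Step 1: a random set that carries all the information.}
Given $\xi$, independently declare each pair $\{s,t\}$ \textit{open} with probability $1-\exp\{-2p_{st}(\xi_s\xi_t)_+\}$, and each site $t$ \textit{marked} with probability $1-\exp\{-2(b_t\xi_t)_+\}$. Let $K$ be the set of sites joined to a marked site by a possibly empty path of open pairs. Let $\mathcal K=\sigma(K,\xi_K)$.

The event $\{K=A\}$ is the intersection of three events. The first depends only on the pairs and marks inside $A$. The second is that no pair between $A$ and $A^c$ is open. The third is that no site of $A^c$ is marked. Since $e^xe^{-2x_+}=e^{-|x|}$, the conditional density of $\xi_{K^c}$ given $\mathcal K$ is
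\begin{equation}\label{eq:conddens}
q(x)\propto\exp\Big(-\frac12\langle x,L_{K^c}x\rangle-\sum_{t\notin K}\kappa_t|x_t|\Big),\qquad
\kappa_t=|b_t|+\sum_{s\in K}p_{st}|\xi_s|,
\end{equation}
where $L_{K^c}$ is the principal submatrix on $K^c$. This density is invariant under $x\mapsto-x$. Therefore
\begin{equation*}
\Ex\big[\langle g,\xi\rangle\,\big|\,\mathcal K,|\xi|\big]=\sum_{t\in K}g_t\xi_t=\Ex\big[\langle g,\xi\rangle\,\big|\,\mathcal K\big].
\end{equation*}
Since $\var\langle g,\xi\rangle=\langle v,Lv\rangle$, it follows that
\begin{equation}\label{eq:step1}
\mathcal J_m(v)\le\var\big(\Ex[\langle g,\xi\rangle\mid\mathcal K]\big)=\langle v,Lv\rangle-\Ex\,\var(\langle g,\xi\rangle\mid\mathcal K).
\end{equation}

\noindent\textit{Step 2: the set $K$ is sparse.}
We claim that
\begin{equation}\label{eq:step2}
\Pb(t\in K)\le\bar m_t\quad\text{and}\quad\Ex\big[|\xi_t|\one\{t\in K\}\big]\le\bar m_t .
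\end{equation}
Suppose first that $b\ge0$, so that $\bar m=m$. Marked sites then have $\xi_t>0$, and open pairs join sites of equal sign. Hence $\xi>0$ on $K$. By the symmetry of (\ref{eq:conddens}),
\begin{equation*}
\Ex[|\xi_t|\one\{t\in K\}]=\Ex\xi_t=m_t\quad\text{and}\quad\Pb(t\in K)=\Ex\,\sgn\,\xi_t\le m_t,
\end{equation*}
where the last inequality uses $\var\,\xi_t\ge1$.

For general $b$, the vector $\xi'=\xi+L^{-1}b_-$ satisfies $\xi'\ge\xi$ and is the model with $b_+$ in place of $b$. Construct its set $K'$ from the same uniform random variables. Open pairs and marks at sites where $\xi>0$ remain open and marked, so $K\cap\{\xi>0\}\subset K'$. Thus the event $\{\xi_t>0\}$ contributes at most $(L^{-1}b_+)_t$ to each quantity in (\ref{eq:step2}). By symmetry, $\{\xi_t<0\}$ contributes at most $(L^{-1}b_-)_t$. This proves (\ref{eq:step2}).

\vspace{0.5em}
\noindent\textit{Step 3: a lower bound for the conditional variance.}
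Let $w_t=v_t\one\{t\notin K\}$, and let $S=-(\partial_w\log q)(\xi_{K^c})$. The density $q$ is Lipschitz and has Gaussian tails. Integration by parts gives $\Ex[S\mid\mathcal K]=0$ and
\begin{equation*}
\cov(S,\langle g,\xi\rangle\mid\mathcal K)=\langle g,w\rangle,\qquad
\Ex[S^2\mid\mathcal K]=\langle w,Lw\rangle+2\sum_{t\notin K}v_t^2\kappa_tq_t(0).
\end{equation*}
Here $q_t$ is the continuous marginal density of $x_t$ under $q$, and the last sum comes from the jumps of $\sgn\,x_t$. As $\var(\langle g,\xi\rangle-S\mid\mathcal K)\ge0$, we obtain
\begin{align}
\langle v,Lv\rangle-\var(\langle g,\xi\rangle\mid\mathcal K)
&\le\langle v-w,L(v-w)\rangle+2\sum_{t\notin K}v_t^2\kappa_tq_t(0)\nonumber\\
&\le2\sum_{t\in K}v_t^2+2\sum_{t\notin K}v_t^2\kappa_tq_t(0).\label{eq:step3}
\end{align}

\noindent\textit{Step 4: the last term.}
Let $\varphi_t$ be the unconditional density of $\xi_t$, so that $\varphi_t(0)\le(2\pi)^{-1/2}$. If $\xi_t=0$, then $t$ is unmarked and belongs to no open pair, so $t\notin K$. Evaluating the joint density of $(K,\xi)$ at $\xi_t=0$ therefore gives
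\begin{equation*}
\Ex\big[\one\{t\notin K\}\kappa_tq_t(0)\big]=\varphi_t(0)\,\Ex[\kappa_t\mid\xi_t=0].
\end{equation*}
Given $\xi_t=0$, the remaining variables and the set $K$ follow the same construction on $\Lambda\setminus\{t\}$, with $L$ and $b$ restricted to this set. The vector $\bar m$ of the restricted model is entrywise at most the original one. Hence (\ref{eq:step2}) and $L\bar m=|b|$ give
\begin{equation*}
\Ex[\kappa_t\mid\xi_t=0]\le|b_t|+\sum_sp_{st}\bar m_s=\bar m_t .
\end{equation*}
Combining this with (\ref{eq:step1}), (\ref{eq:step2}) and (\ref{eq:step3}), we get (\ref{eq:cubic}) with the constant $2+2(2\pi)^{-1/2}<3$.
\hfill$\Box$

\subsection{Proof of Theorem \ref{thm:quartic}}

By lower semicontinuity of relative entropy, we may assume that the family $\{\zeta_i\}$ is finite. The idea is to share the white noise among the $\zeta_i$ and to observe each of them separately.

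Let $\epsilon_t$, $t\in\Lambda$, and $\epsilon_i$ be uniform random signs, one for each site and one for each index $i$. Let $Z_t$ and $Z_{t,i}$ be standard Gaussian variables. All of these are independent of each other and of $\{\zeta_i\}$. With $a_t=m_t/\sqrt{\pi_*}$, define
\begin{equation*}
W_{t,i}=\frac{\zeta_i(t)}{\sqrt{\pi_i}}\,\epsilon_t\epsilon_i+Z_{t,i}\quad(t\in U_i),\qquad
W_t^\lambda=\sqrt\lambda\,a_t\epsilon_t+Z_t\quad(0\le\lambda\le1).
\end{equation*}
Let $\mathcal O$ be the collection of all $\zeta_i$ and all $W_{t,i}$. Its law does not depend on $m$.

For each $t$, form the sum $\sqrt{\pi_*}\,W_t^1+\sum_{i:t\in U_i}\sqrt{\pi_i}\,W_{t,i}$ and add independent Gaussian noise of variance $\tau^2-\pi_*-\sum_{i:t\in U_i}\pi_i\ge0$. After multiplication by $\epsilon_t$, the result is $m_t+\sum_i\epsilon_i\zeta_i(t)$ plus an independent white noise of variance $\tau^2$. Since each $\zeta_i$ is symmetric, the vector of absolute values has law $Q_m$. So $Q_m$ is the image of $\Law(\mathcal O,W^1)$ under a Markov kernel that does not depend on $m$. When $m=0$, $W^1$ is standard Gaussian and independent of $\mathcal O$. Applying (\ref{eq:immse}) conditionally on $\mathcal O$ gives
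\begin{equation}\label{eq:KLint}
D(Q_m\|Q_0)\le\frac12\int_0^1\sum_ta_t^2\,\Ex\big(\Ex[\epsilon_t\mid\mathcal O,W^\lambda]\big)^2d\lambda .
\end{equation}

Consider the graph whose vertices are the sites, the indices $i$, and a root $o$. Join $t$ to $i$ if $t\in U_i$, and join every site to $o$. Given $\{\zeta_i\}$, we are in the setting of Lemma \ref{lem:perc}. A self-avoiding path from $t$ to $o$ has the form $t=t_0,i_1,t_1,\dots,i_k,t_k,o$ with $k\ge0$, and its weight is
\begin{equation*}
\lambda a_{t_k}^2\prod_{l=1}^k\frac{\zeta_{i_l}(t_{l-1})^2\zeta_{i_l}(t_l)^2}{\pi_{i_l}^2}.
\end{equation*}
The indices $i_l$ are distinct, so the expectation of this weight factorizes. Writing $a^2=(a_t^2)_{t\in\Lambda}$, we obtain
\begin{equation*}
\Ex\big(\Ex[\epsilon_t\mid\mathcal O,W^\lambda]\big)^2\le\lambda\sum_{k=0}^\infty(\Theta^ka^2)_t .
\end{equation*}
The matrix $\Theta$ is symmetric and nonnegative with row sums at most $1/2$, so its operator norm is at most $1/2$. By (\ref{eq:KLint}),
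\begin{equation*}
D(Q_m\|Q_0)\le\frac14\sum_{k=0}^\infty\langle a^2,\Theta^ka^2\rangle\le\frac12\sum_ta_t^4,
\end{equation*}
which is (\ref{eq:quartic}).
\hfill$\Box$

\section{Proof of the main results}\label{sec:proofs}

\subsection{Proof of Theorem \ref{thm:P}}

Rescale $\{X_t\}$ so that $\sigma^2=1$. Put $p_0=0$ and $\hat p(\omega)=\sum_kp_ke^{ik\omega}$. Since $1-\hat p\ge0$, we have $\sum_kp_k\le1$. For $a\in[1/2,1)$, we have $0<(1-a\hat p)^{-1}\le2f$. Letting $a\uparrow1$ in the Fourier coefficients of $(1-a\hat p)^{-1}$ gives $\gamma=\sum_{j\ge0}p^{*j}$, where $p^{*j}$ is the $j$-fold convolution.

Fix $N\ge n$, and let $B=[n,N]$, $\Lambda=[1,2N]$ and $L=\Id-(p_{s-t})_{s,t\in\Lambda}$. The matrix $L$ is positive definite because $1/f>0$ almost everywhere. Comparing Neumann series gives
\begin{equation}\label{eq:green}
0\le(L^{-1})_{st}\le\gamma(s-t)\le C(1+|s-t|)^{2d-1}.
\end{equation}
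The variables $R_t=X_t-\sum_sp_{t-s}X_s$ satisfy $\cov(R_t,X_s)=\one\{s=t\}$. So $R_\Lambda$ is independent of $X_{\Lambda^c}$ and has covariance matrix $L$. Moreover $LX_\Lambda=b+R_\Lambda$, where
\begin{equation*}
b_t=\sum_{s\notin\Lambda}p_{t-s}X_s .
\end{equation*}
Hence, given $X_{\Lambda^c}$, the vector $X_\Lambda$ has law $N(m,L^{-1})$ with $m=L^{-1}b$.

Write the Gaussian vector $m$ as $M\theta$, where $\theta$ is standard Gaussian, and let $v^{(i)}$ be the $i$-th column of $M$ with its entries outside $B$ set to zero. The conditional law of $|X_B|$ depends on $m$ only through $m_B$, and $|X_B|$ is a function of $|X_\Lambda|$. So the Fisher information of $|X_B|$ about $\theta_i$ is at most $\mathcal J_m(v^{(i)})$. By (\ref{eq:lsi}) and Theorem \ref{thm:cubic},
\begin{equation}\label{eq:Icubic}
I(X_{\le0};|X_B|)\le I(\theta;|X_B|)\le\frac32\sum_{t\in B}\var(m_t)\,\Ex\bar m_t\le\frac32\sum_{t\in B}\|\bar m_t\|_2^3 .
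\end{equation}
The last step uses $|m_t|\le\bar m_t$.

It remains to bound $\bar m=L^{-1}|b|$. For $s\ge1$,
\begin{equation*}
\var\Big(\sum_{k\ge s}p_kX_{s-k}\Big)\le C\sum_{k\ge s}k^{-1-2d}\sum_{l\ge k}l^{-1-2d}(1+l-k)^{2d-1}\le C\sum_{k\ge s}k^{-2-2d}\le Cs^{-1-2d}.
\end{equation*}
The same bound applies at the right end of $\Lambda$, so
\begin{equation*}
\|b_s\|_2\le C\{s^{-d-1/2}+(2N+1-s)^{-d-1/2}\},\quad s\in\Lambda.
\end{equation*}
Splitting the sum at $t/2$ and $2t$ shows that $\sum_{s\ge1}(1+|t-s|)^{2d-1}s^{-d-1/2}\le Ct^{d-1/2}$. Therefore, by (\ref{eq:green}),
\begin{equation*}
\|\bar m_t\|_2\le C\{t^{d-1/2}+(2N+1-t)^{d-1/2}\}\le Ct^{d-1/2},\quad t\in B.
\end{equation*}
Since $d<1/6$, the right side of (\ref{eq:Icubic}) is at most $C\sum_{t\ge n}t^{3d-3/2}\le Cn^{3d-1/2}$, uniformly in $N$. Letting $N\to\infty$ proves (\ref{eq:thmP}). The other assertions follow from $I_{|X|}(n)\le I(X_{\le0};|X_{\ge n}|)$ and $\beta_{|X|}\le(I_{|X|}/2)^{1/2}$.
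\hfill$\Box$

\subsection{Proof of Theorem \ref{thm:W}}\label{sec:pfW}

Rescale so that $\gamma(0)=1$.

\vspace{0.5em}
\noindent\textit{Step 1: a decomposition into local pieces.}
We use P\'olya's representation of a convex sequence as a mixture of triangles. Let $w_k=u(k)-2u(k+1)+u(k+2)\ge0$. Since $u(k)\to0$,
\begin{equation*}
u(l)-u(l+1)=\sum_{k\ge l}w_k\quad\text{and}\quad u(l)=\sum_{k\ge l}(k+1-l)w_k,\quad l\in\N.
\end{equation*}
For each integer interval $J=[s,s+k]$ of diameter $k\ge1$, take independent standard Gaussian variables $Z_J$ and $Z_J'$, and set
\begin{equation*}
\chi_J(t)=\sqrt{w_k}\,Z_J\one\{t\in J\}+\sqrt{|r(k)|}\,Z_J'\big(\one\{t=s\}+\sgn(r(k))\one\{t=s+k\}\big).
\end{equation*}
Two points at distance $l$ lie in $(k+1-l)_+$ intervals of diameter $k$. Hence $\sum_J\chi_J$ has autocovariance $u(l)+r(l)=\gamma(l)$ at every lag $l\ge1$.

At any site, the intervals of diameter at least $l$ contribute the variance
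\begin{equation*}
V(l)=\sum_{k\ge l}\{(k+1)w_k+2|r(k)|\}=u(l)+l\{u(l)-u(l+1)\}+2\sum_{k\ge l}|r(k)|.
\end{equation*}
By convexity, $l\{u(l)-u(l+1)\}\le2u(\lceil l/2\rceil)\le4\delta l^{2d-1}$. Also $\sum_{k\ge l}k^{2d-2}\le3l^{2d-1}$, as $d<1/4$. Therefore
\begin{equation}\label{eq:V}
V(l)\le11\,\delta\,l^{2d-1}.
\end{equation}
In particular $\tau^2:=1-V(1)\ge1/2$. We may thus take
\begin{equation}\label{eq:decomp}
X_t=\eta_t+\sum_J\chi_J(t),
\end{equation}
where $\{\eta_t\}$ is an independent Gaussian white noise of variance $\tau^2$.

\vspace{0.5em}
\noindent\textit{Step 2: verification of (\ref{eq:budget}).}
Let $\mathcal F$ be any family of intervals and $\Lambda\subset\Z$ any finite set. For $j\ge0$ and $k\in\Z$, let $\zeta_{j,k}$ be the sum of the $\chi_J$ over those $J\in\mathcal F$ with diameter in $[2^j,2^{j+1})$ and left endpoint in $[k2^j,(k+1)2^j)$. These processes are independent and centered Gaussian.

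The process $\zeta_{j,k}$ vanishes outside $[k2^j,(k+3)2^j)$. This interval has $3\cdot2^j$ points, and for each $j$ every site lies in three such intervals. Moreover,
\begin{equation*}
\Ex[\zeta_{j,k}(s)^2\zeta_{j,k}(t)^2]\le3V(2^j)^2 .
\end{equation*}
Put $\vartheta=2^{-(1-4d)/3}$, $\pi_*=1/4$ and $\pi_{j,k}=(1-\vartheta)\vartheta^j/12$. The first sum in (\ref{eq:budget}) is then at most $1/2\le\tau^2$. By (\ref{eq:V}), $2^jV(2^j)^2\le121\delta^2\vartheta^{3j}$, so
\begin{equation}\label{eq:rowsum}
\sum_s\Theta_{st}\le\sum_{j\ge0}\frac{27\cdot2^jV(2^j)^2}{\pi_{j,0}^2}\le\frac{27\cdot121\cdot144\,\delta^2}{(1-\vartheta)^3}<\frac12
\end{equation}
by the choice of $\delta_0(d)$. Thus Theorem \ref{thm:quartic} applies to $\eta+\sum_{J\in\mathcal F}\chi_J$ on $\Lambda$, with $1/(2\pi_*^2)=8$.

\vspace{0.5em}
\noindent\textit{Step 3: the upper bounds.}
Let $A=[-N,0]$ and $B=[n,N]$, and put
\begin{equation*}
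m_t=\sum_{J\supset[0,n]}\chi_J(t),\quad t\in A\cup B.
\end{equation*}
An interval that does not contain $[0,n]$ cannot meet both $A$ and $B$. Hence $m$, $X_A-m_A$ and $X_B-m_B$ are independent, and the last two have the form considered in Step 2. Let $Q_m^A$ and $Q_m^B$ be the conditional laws of $|X_A|$ and $|X_B|$ given $m$.

We have $\var(m_t)\le V(t)$ on $B$ and $\var(m_t)\le V(n-t)$ on $A$. By Theorem \ref{thm:quartic},
\begin{equation*}
I(m;|X_B|)\le\Ex D(Q_m^B\|Q_0^B)\le8\sum_{t\in B}\Ex m_t^4\le24\sum_{l\ge n}V(l)^2=:e_n.
\end{equation*}
Likewise $I(m;|X_A|)\le e_n$. By (\ref{eq:V}), $e_n\le Cn^{4d-1}$. Since $X_A$ and $X_B$ are conditionally independent given $m$, we have $I(X_A;|X_B|)\le e_n$. Letting $N\to\infty$ proves (\ref{eq:thmW1}).

Next, let $\bar Q^A$ and $\bar Q^B$ be the unconditional laws of $|X_A|$ and $|X_B|$. Conditional independence gives
\begin{equation*}
\Law(|X_A|,|X_B|)-\bar Q^A\otimes\bar Q^B=\Ex\big[(Q_m^A-\bar Q^A)\otimes(Q_m^B-\bar Q^B)\big].
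\end{equation*}
By the Cauchy--Schwarz and Pinsker inequalities, the total variation norm of this measure is at most
\begin{equation*}
\{2I(m;|X_A|)\}^{1/2}\{2I(m;|X_B|)\}^{1/2}\le2e_n.
\end{equation*}
Letting $N\to\infty$ gives $\beta_{|X|}(n)\le e_n$.

\vspace{0.5em}
\noindent\textit{Step 4: the lower bound.}
Now let $A=(-n,0]$ and $B=[n,2n)$. For $E\subset A\cup B$, let $\Gamma_E$ be the covariance matrix of $X_E$ and let $S_E=n^{-1/2}\sum_{t\in E}(X_t^2-1)$. Bounding row sums shows that the operator norm of $\Gamma_E$ is at most $Cn^{2d}=o(n^{1/2})$. So, for large $n$, $\Ex e^{iS_E}=e^{\psi_E}$ with
\begin{equation*}
\psi_E=\sum_{k\ge2}\frac{(2i)^k}{2k}\,n^{-k/2}\,\tr\,\Gamma_E^k .
\end{equation*}
Write $\Gamma_{A\cup B}=\Gamma_0+R$, where $\Gamma_0$ is block diagonal with blocks $\Gamma_A$ and $\Gamma_B$. By (LM$_d$), $\tr R^2$ has exact order $n^{4d}$.

In the expansion of $\tr(\Gamma_0+R)^k$, the terms with exactly one factor $R$ vanish. Each term with at least two factors $R$ is bounded by $(Cn^{2d})^{k-2}\tr R^2$. Therefore
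\begin{equation*}
\psi_{A\cup B}-\psi_A-\psi_B=-n^{-1}\tr R^2\,\{1+O(n^{2d-1/2})\}.
\end{equation*}
Also $\psi_A$ and $\psi_B$ are bounded, because $\sum_k\gamma(k)^2<\infty$. Hence
\begin{equation*}
\big|\Ex e^{iS_A}e^{iS_B}-\Ex e^{iS_A}\,\Ex e^{iS_B}\big|\ge C^{-1}n^{4d-1}
\end{equation*}
for large $n$. The lower bound in (\ref{eq:thmW2}) follows from (\ref{eq:cov}) and the monotonicity of $\alpha_{|X|}$.
\hfill$\Box$

\subsection{Proof of Theorem \ref{thm:neg}}

Rescale so that $\gamma(0)=1$, and let $g=\arctan G-\Ex\arctan G(X_0)$. Put $\nu=1$ if $G$ is not even and $\nu=2$ otherwise. In both cases the hypotheses give $\nu(1-2d)<1$.

By Lemma \ref{lem:rank}, there is a finite set $\mathcal T\subset\N$ such that $F(x)=\prod_{s\in\mathcal T}g(x_s)$ has $\mu:=\mu_\nu(F)\ne0$. The variable $F_t=F(X_{t+\mathcal T})$ is a function of $Y_{t+\mathcal T}$. Fix $s_0\in\mathcal T$ and define
\begin{equation*}
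N_t=F_t-\Ex F_t-\frac{\mu}{\nu!}\He_\nu(X_{t+s_0}).
\end{equation*}
Since $\mu_\nu(\He_\nu)=\nu!$, Lemma \ref{lem:cov} gives $\cov(N_0,N_k)=o(k^{-\nu(1-2d)})$. With $b_n=n^{1-\nu(1-2d)/2}$, it follows that $\|\sum_{t=1}^nN_t\|_2=o(b_n)$.

Let $S_n^-$ and $S_n^+$ be the sums of $(F_t-\Ex F_t)/b_n$ over $t\in[-2n,-n)$ and $t\in[n,2n)$, respectively. For large $n$, they are measurable with respect to $Y_{\le0}$ and $Y_{\ge n}$. Up to errors that tend to zero in $L^2$, they equal the corresponding sums of $\mu\He_\nu(X_{t+s_0})/(\nu!\,b_n)$.

These Hermite sums have bounded variances and belong to a fixed Wiener chaos, so their fourth moments are bounded by hypercontractivity. Their covariance is bounded away from zero, because $\cov(\He_\nu(X_s),\He_\nu(X_t))=\nu!\,\gamma(s-t)^\nu$. Thus the squares of $S_n^\pm$ are uniformly integrable and $\liminf_n\cov(S_n^-,S_n^+)>0$. If $\alpha_Y(n)\to0$, truncation and (\ref{eq:cov}) would force this covariance to tend to zero. So $\{Y_t\}$ is not strongly mixing.

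Finally, $\{Y_t\}$ is mixing in the ergodic-theoretic sense, because $\gamma(k)\to0$. For a stationary process with this property, either $\beta_Y(n)\to0$ or $\beta_Y(n)=1$ for all $n$ (see \cite{Bradley05}, Section 4). Hence $\beta_Y(1)=1$. The joint law of past and future is then singular with respect to the product of its marginals, so $I_Y(1)=\infty$.
\hfill$\Box$

\subsection{Proof of Theorem \ref{thm:filter}}

The assertions about $\sum_n\Delta_n$ follow from (\ref{eq:sumDelta}) and Theorems \ref{thm:P}--\ref{thm:neg}. By stationarity and the chain rule,
\begin{equation*}
\Delta_{n-1}=I(Y_{n+1};Y_1\mid Y_{[2,n]})+\Delta_n\ge\Delta_n.
\end{equation*}
A summable nonincreasing sequence is $o(n^{-1})$.

Now let $|G|\le G_0$. For $j\ge1$, Pinsker's inequality and the chain rule give
\begin{align*}
\big\|\Ex[Y_{n+j}\mid Y_{\le n}]-\Ex[Y_{n+j}\mid Y_{[1,n]}]\big\|_2^2
&\le2G_0^2\,I(Y_{n+j};Y_{\le0}\mid Y_{[1,n]})\\
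&\le2G_0^2\sum_{l=n}^{n+j-1}\Delta_l\le2G_0^2\,j\Delta_n .
\end{align*}
The terms $Y_1,\dots,Y_n$ of the target do not contribute to $\sigma_n$. Each term $Y_{n-k}$ with $k\ge n$ contributes at most $G_0|h_k|$. Therefore
\begin{equation*}
\sigma_n\le G_0\sqrt{2\Delta_n}\sum_{j\ge1}j^{1/2}|h_{-j}|+G_0\sum_{k\ge n}|h_k| .
\end{equation*}
The last sum is $o(n^{-1/2})$. By Minkowski's inequality, its $\ell_2$-norm in $n$ is at most $\sum_{k\ge1}k^{1/2}|h_k|$. This proves (\ref{eq:filter}).
\hfill$\Box$

\section{A multivariate extension}\label{sec:multi}

For a vector $\underline X_t=(X_t^1,\dots,X_t^q)^\top$, the matrix $\underline X_t\underline X_t^\top$ determines $\underline X_t$ up to one common sign. It contains more information than the $q$ separate magnitudes, and the quartic inequality still applies to it.

\begin{prop}\label{prop:multi}
Suppose the components of $\{\underline X_t\}$ are independent centered stationary Gaussian processes, and each satisfies (W$_d$) with the same $d<1/4$ and with $\delta\le\delta_0(d)/q$. Then $Y_t=\underline X_t\underline X_t^\top$ satisfies $\beta_Y(n)\le Cn^{4d-1}$ and $I_Y(n)\le Cn^{4d-1}$ for all $n\in\N$.
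\end{prop}
\noindent\textbf{Proof}.
In Theorem \ref{thm:quartic}, let $m_t$, $\eta_t$ and $\zeta_i(t)$ take values in $\R^q$, with each coordinate of $\eta$ having variance at least $\tau^2$. Suppose that the sum at each site is observed up to sign, and replace squares by squared Euclidean norms. The proof is unchanged. Indeed, given $\{\zeta_i\}$, the components of $W_{t,i}$ orthogonal to $\zeta_i(t)$, and those of $W_t^\lambda$ orthogonal to $m_t$, are pure noise.

Normalize each component to have unit variance and apply (\ref{eq:decomp}) to it. A centered Gaussian vector $\zeta$ satisfies $\Ex\langle\zeta,\zeta\rangle^2\le3(\Ex\langle\zeta,\zeta\rangle)^2$, so (\ref{eq:rowsum}) holds with $q\delta$ in place of $\delta$. Step 3 of Section \ref{sec:pfW} now gives both bounds.
\hfill$\Box$

\appendix
\section{Technical lemmas}\label{app}

Lemma \ref{lem:perc} is used in the proof of the quartic inequality. It is a special case of the bounds of \cite{AB20} and \cite{PW20}, and we include the short proof. Lemmas \ref{lem:rank} and \ref{lem:cov} are used in the proof of Theorem \ref{thm:neg}.

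\begin{lemma}\label{lem:perc}
Consider a finite graph with a root $o$. Let $\epsilon_o=1$, and let the other vertices carry independent uniform signs $\epsilon_x$. For each edge $e=\{x,y\}$, let $W_e=a_e\epsilon_x\epsilon_y+Z_e$, where $a_e\in\R$ and the $Z_e$ are independent standard Gaussian variables, independent of the signs. Then, for $z\ne o$,
\begin{equation*}
\Ex\big(\Ex[\epsilon_z\mid W]\big)^2\le\sum_{\wp}\prod_{e\in\wp}a_e^2,
\end{equation*}
where the sum is over self-avoiding paths $\wp$ from $z$ to $o$.
\end{lemma}
\noindent\textbf{Proof}.
We may assume $a_e\ge0$. Fix $e=\{x,y\}$ and put $S=\epsilon_x\epsilon_y$. The magnitude $|W_e|$ is independent of the signs and of the other observations. Given $|W_e|$, the sign of $W_e$ is $S$ times an independent sign of mean $\varrho=\tanh(a_e|W_e|)$. Since $\tanh(a_eW_e)=\Ex[S\mid W_e]$, and $\tanh$ is odd and $1$-Lipschitz,
\begin{equation*}
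\Ex\varrho^2=\Ex[S\tanh(a_eW_e)]=\Ex\tanh(a_e^2+a_eZ_e)\le a_e^2 .
\end{equation*}
Let $c_1$, $c_2$ and $c_3$ be the conditional means of $\epsilon_z$, $S$ and $\epsilon_zS$ given the observations on the other edges. Given those observations and $\varrho$, the expected square of the posterior mean of $\epsilon_z$ is
\begin{equation*}
\sum_\pm\frac{(c_1\pm\varrho c_3)^2}{2(1\pm\varrho c_2)}=c_1^2+\frac{\varrho^2(c_3-c_1c_2)^2}{1-\varrho^2c_2^2}.
\end{equation*}
This is a convex function of $\varrho^2\in[0,1]$; it is constant if $|c_2|=1$. Therefore the left side of the asserted inequality does not decrease if we replace $W_e$ by an observation that reveals $S$ with probability $\Ex\varrho^2$ and reveals nothing otherwise.

Make this replacement on each edge in turn. If $z$ is not joined to $o$ by revealed edges, flipping all signs in its component preserves the conditional law, so the posterior mean of $\epsilon_z$ is zero. A union bound over self-avoiding paths finishes the proof.
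\hfill$\Box$

\vspace{0.5em}
In the next two lemmas, (LM$_d$) holds and $\gamma(0)=1$. All finite-dimensional covariance matrices are then nonsingular, since a spectral measure with $\gamma(k)\to0$ has no atoms. For a finite set $\mathcal T\subset\Z$ and a measurable function $F$ of polynomial growth on $\R^{\mathcal T}$, define
\begin{equation*}
\mu_\nu(F)=\frac{d^\nu}{da^\nu}\,\Ex F\big((X_s+a)_{s\in\mathcal T}\big)\Big|_{a=0}.
\end{equation*}

\begin{lemma}\label{lem:rank}
Let $g$ be bounded and nonconstant with $\Ex g(X_0)=0$. Put $\nu=1$ if $g$ is not even and $\nu=2$ otherwise. Then there is a finite set $\mathcal T\subset\N$ such that $F(x)=\prod_{s\in\mathcal T}g(x_s)$ has $\mu_\nu(F)\ne0$.
\end{lemma}
\noindent\textbf{Proof}.
Let $c_j=\Ex[g(X_0)\He_j(X_0)]$, which is the $j$-th derivative of $\Ex g(X_0+a)$ at $a=0$. Let $p\ge1$ be the smallest index with $c_p\ne0$.

Suppose $g$ is even, and take $\mathcal T=\{M,2M\}$. By (\ref{eq:price}), the Taylor coefficient of $\rho^j$ in $\mu_2(F)$, as a function of the correlation $\rho=\gamma(M)$, is $2(c_jc_{j+2}+c_{j+1}^2)/j!$. The first nonzero coefficient is $2c_p^2/(p-1)!$, at $j=p-1$. Hence $\mu_2(F)\ne0$ for large $M$.

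Suppose $g$ is not even. Let $q\ge p$ be the smallest odd index with $c_q\ne0$. If $q=1$, a single point suffices. Otherwise take $\mathcal T=\{M,2M,\dots,qM\}$. For large $M$, the correlations $\rho_{ij}=\gamma(M(j-i))$, $i<j$, are positive and all have exact order $M^{2d-1}$. By (\ref{eq:price}), the Taylor coefficient of $\prod_{i<j}\rho_{ij}^{n_{ij}}$ in $\mu_1(F)$ is
\begin{equation}\label{eq:graphs}
\frac1{\prod_{i<j}n_{ij}!}\sum_{l=1}^q\prod_{i=1}^qc_{n_i+\one\{i=l\}},
\end{equation}
where $n_i$ is the degree of vertex $i$ in the multigraph with edge multiplicities $n_{ij}$.

The indices in each product add up to the odd number $2\sum_{i<j}n_{ij}+1$. In a nonzero product, every index is at least $p$ and some index is odd, hence at least $q$. So the sum of the indices is at least $q+(q-1)p$, and in the case of equality the product is $c_qc_p^{q-1}$.

Equality is attained. Join vertex $1$ to every other vertex by one edge, pair up the other $q-1$ vertices, join each pair by $p-1$ edges, and take $l=1$. Thus the nonzero coefficients (\ref{eq:graphs}) of lowest total degree all have the sign of $c_qc_p^{q-1}$. These terms dominate the Taylor expansion as $M\to\infty$, so $\mu_1(F)\ne0$ for large $M$.
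\hfill$\Box$

\begin{lemma}\label{lem:cov}
Let $F$ be measurable and of polynomial growth on $\R^{\mathcal T}$. Suppose that $\nu=1$, or that $\nu=2$ and $F(-x)=F(x)$. Then
\begin{equation*}
\cov\big(F(X_{\mathcal T}),F(X_{k+\mathcal T})\big)=\frac{\mu_\nu(F)^2}{\nu!}\gamma(k)^\nu+o(\gamma(k)^\nu)\quad\text{as}~~k\to\infty.
\end{equation*}
\end{lemma}
\noindent\textbf{Proof}.
Let $\Phi(a)=\Ex F(X_{\mathcal T}+a)$ for $a\in\R^{\mathcal T}$, and let $R$ be the cross-covariance matrix of $X_{\mathcal T}$ and $X_{k+\mathcal T}$. By (\ref{eq:price}), the covariance in the statement equals
\begin{equation*}
\sum_{s,t}R_{st}\,\partial_s\Phi(0)\,\partial_t\Phi(0)+\frac12\sum_{s,t,s',t'}R_{st}R_{s't'}\,\partial_s\partial_{s'}\Phi(0)\,\partial_t\partial_{t'}\Phi(0)+O(\|R\|^3).
\end{equation*}
Every entry of $R$ is $\gamma(k)\{1+o(1)\}$. Moreover $\mu_1(F)=\sum_s\partial_s\Phi(0)$ and $\mu_2(F)=\sum_{s,s'}\partial_s\partial_{s'}\Phi(0)$. If $F$ is even, the first derivatives of $\Phi$ vanish at zero. Both cases follow.
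\hfill$\Box$

\end{document}
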